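# STEP SIZES FOR WHICH THE UNREGULARIZED COUPLING OF EXTRA-GRADIENT AND KM METHODS CONVERGES IN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be $\alpha$-inverse-strongly monotone, let $S$ be non-expansive, and suppose that some fixed point of $S$ solves the variational inequality for $A$. We study the coupled method of Yao, Liou and Yang when its regularization parameters are zero or summable. In a separable Hilbert space, the constant step sizes in $(0,2\alpha)$ that give strong convergence from every starting point form a $G_\delta$ set, and every $G_\delta$ subset of $(0,2\alpha)$ occurs in $\ell^2$. If just one of $A$ and $I-S$ is angle-bounded, for example the gradient of a convex function, then the set is empty or the whole interval. No Hölder-type weakening of angle-boundedness suffices for this conclusion.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

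*Key words and phrases:* Extra-gradient method, KM method, Norm convergence, Step size, $G_\delta$ set, Angle-bounded mapping.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $A:C\to H$, write
$$VI(C,A)=\{x\in C:\langle Ax,v-x\rangle\ge0\ \text{ for all }v\in C\}.$$
Suppose that $A$ is $\alpha$-inverse-strongly monotone, that $S:C\to C$ is non-expansive, and that $\Omega=VI(C,A)\cap Fix(S)\neq\emptyset$. Motivated by Korpelevich's extra-gradient method [2] and the Krasnosel'skiĭ–Mann (KM) method, Yao, Liou and Yang [1] considered the iteration
$$\begin{cases}z_n=P_C[x_n-\lambda_nAx_n],\\ y_n=P_C[(1-\alpha_n)(z_n-\lambda_nAz_n)],\\ x_{n+1}=\beta x_n+(1-\beta)Sy_n,\end{cases}\tag{1.1}$$
where $\beta\in(0,1)$ and $\{\lambda_n\}$ lies in a compact subinterval of $(0,2\alpha)$. They proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\lambda_{n+1}-\lambda_n\to0$, and contrasted it with the weak convergence of the two constituent methods.

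Their proof relies on the regularizing factor $1-\alpha_n$, so it is natural to ask what the coupling does by itself. If $\alpha_n\equiv0$ and $\lambda_n\equiv\lambda$, then (1.1) converges weakly for every $\lambda\in(0,2\alpha)$. Similar weakly convergent couplings are due to Takahashi and Toyoda [3] and Nadezhkina and Takahashi [4]. *For a given problem, can strong convergence depend on $\lambda$? If so, which sets of step sizes can occur?*

Two lines of earlier work bear on this question. The first consists of examples of weak but not strong convergence. These are due to Genel and Lindenstrauss [5], Baillon [6], Güler [7] and Hundal [8]; see [9]–[11] for later developments. The second consists of asymptotic equivalence theorems, which go back to Passty [12] and Miyadera and Kobayasi [13]. They show that a discretization of a monotone evolution equation converges strongly from every point exactly when the equation does. This holds for the proximal point method applied to a subdifferential [7], and for proximal, forward and forward-backward methods with step sizes in $\ell^2\setminus\ell^1$ [14], [15].

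These theorems suggest that the step size should be irrelevant. However, in (1.1) the number $\lambda$ also sets the weight of $A$ relative to $I-S$. Different step sizes therefore correspond to different evolution equations with the same equilibria, and the theorems just quoted do not compare such equations.

In this paper we answer both questions. In separable spaces, the sets that occur are exactly the $G_\delta$ subsets of $(0,2\alpha)$ (Theorem 3.1). For instance, two methods that each converge strongly may have a coupling that converges strongly from every point if and only if $\lambda$ is irrational. On the other hand, if one of $A$ and $I-S$ is angle-bounded, then the step sizes play no role, whatever the other mapping is (Theorem 3.2). Section 4 applies the second result to products of resolvents and projections.

## 2. Preliminaries

A mapping $F:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ on $C$. In that case $I-\lambda F$ is non-expansive for $0<\lambda\le2\alpha$. If $S$ is non-expansive, then $I-S$ is $\frac12$-inverse-strongly monotone.

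For a monotone $F$ and $q\in(0,1]$, consider the condition that, for some $\kappa\geq 0$,
$$\langle Fy-Fz,x-y\rangle\le\kappa\,\langle Fx-Fz,x-z\rangle^{q}\,\|x-z\|^{2-2q},\qquad\forall x,y,z\in C.\tag{2.1}$$
When $q=1$, $F$ is called *angle-bounded* [16]. By cyclic monotonicity, gradients of convex functions are angle-bounded with $\kappa=1$. This includes $I-S$ when $S$ is a metric projection or a proximal mapping.

We write $N_C$ for the normal cone operator, $\operatorname{gph}M$ for the graph of $M$, and $J_M=(I+M)^{-1}$.

**Lemma 2.1.** ([17]–[19]).

(a) *If $M$ is maximal monotone and $t>0$, then $J_{tM}$ is defined on all of $H$ and is firmly non-expansive.*

(b) *If $F:C\to H$ is monotone and Lipschitz, then $F+N_C$ is maximal monotone, with zero set $VI(C,F)$. For each $x_0\in C$ there is a unique Lipschitz curve $x:[0,\infty)\to C$ such that $x(0)=x_0$ and $-x'\in Fx+N_Cx$ almost everywhere.*

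We describe single steps by the criterion of Solodov and Svaiter [20]. Let $M$ be maximal monotone, $t>0$ and $\sigma\in[0,1]$. Given $x,x^+\in H$, put $w=(x-x^+)/t$. We call $x\mapsto x^+$ a *$\sigma$-step of length $t$ for $M$* if there are $y\in H$ and $\varepsilon\ge0$ such that
$$\langle w-b,y-a\rangle\ge-\varepsilon\quad\forall(a,b)\in\operatorname{gph}M,\qquad\|x^+-y\|^2+2t\varepsilon\le\sigma^2\|x-y\|^2.\tag{2.2}$$
The number $d=\|x-y\|$ is the *size* of the step. The following examples are known [21], [22]; we include the short verification.

**Lemma 2.2.**

(a) *$x\mapsto J_{tM}x$ is a $0$-step of length $t$ for $M$.*

(b) *If $F$ is $\alpha$-inverse-strongly monotone, $x\in C$ and $t\le2\alpha$, then $x\mapsto P_C[x-tFx]$ is a $\sqrt{t/(2\alpha)}$-step of length $t$ for $F+N_C$, with $y=x^+$. In particular, $x\mapsto Sx$ is a $1$-step of length $1$ for $I-S+N_C$, with $y=x^+$.*

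(c) *If $F$ is monotone and $L$-Lipschitz, $x\in C$ and $tL<1$, then $x\mapsto P_C[x-tFP_C(x-tFx)]$ is a $tL$-step of length $t$ for $F+N_C$.*

*Proof.* In (a), take $y=x^+$ and $\varepsilon=0$. In (b), we have $w\in Fx+N_Cx^+$. Hence, for $(a,b)$ in the graph of $F+N_C$,
$$\langle w-b,x^+-a\rangle\ge\alpha\|Fx-Fa\|^2-d\|Fx-Fa\|\ge-d^2/(4\alpha).$$
In (c), let $y=P_C[x-tFx]$ and write $w=Fy+\nu$ with $\nu\in N_Cx^+$. The first part of (2.2) holds with $\varepsilon=\langle\nu,x^+-y\rangle$. Since $\langle x-tFx-y,x^+-y\rangle\le0$, we have $t\varepsilon\le tLd\|x^+-y\|-\|x^+-y\|^2$, which gives the second part. ∎

## 3. Main Results

We call an iteration on $C$ *norm convergent* if it produces a strongly convergent sequence for every starting index $N$ and every $x_N\in C$. For constant parameters the starting index is immaterial. Set
$$\Lambda(A,S)=\{\lambda\in(0,2\alpha):\text{(1.1) with }\alpha_n\equiv0,\ \lambda_n\equiv\lambda\text{ is norm convergent}\}.$$

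**Theorem 3.1.** (i) *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone and $S:C\to C$ non-expansive, with $\Omega\ne\emptyset$. The set $\Lambda(A,S)$ does not depend on $\beta\in(0,1)$, and it is unchanged if $\alpha_n\equiv0$ is replaced by a summable sequence in $[0,1]$. If $H$ is separable, then $\Lambda(A,S)$ is a $G_\delta$ set.*

(ii) *Conversely, let $\alpha>0$, let $G\subset(0,2\alpha)$ be a $G_\delta$ set, and let $C$ be the nonnegative cone of $\ell^2$. There are a linear, five-diagonal, $\alpha$-inverse-strongly monotone $A$ and a firmly non-expansive $S:C\to C$ such that*
$$\Omega=\{0\}\qquad\text{and}\qquad\Lambda(A,S)=G.$$
*Moreover, both $A$ and $I-S$ satisfy (2.1) for every $q\in(0,1)$, and the separate iterations $x_{n+1}=P_C[x_n-\lambda Ax_n]$ and $x_{n+1}=\beta x_n+(1-\beta)Sx_n$ are norm convergent for all $\lambda\in(0,2\alpha)$ and $\beta\in(0,1)$.*

**Theorem 3.2.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone and $S:C\to C$ non-expansive, with $\Omega\ne\emptyset$. Suppose that $A$ or $I-S$ is angle-bounded. Consider all choices of parameters such that*

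(i) $\beta\in(0,1)$;

(ii) $\alpha_n\in[0,1]$ *and* $\sum_n\alpha_n<\infty$;

(iii) $0<\inf_n\lambda_n\le\sup_n\lambda_n<2\alpha$.

*Then (1.1) is norm convergent either for all of these choices or for none of them.*

The proofs are split into a series of conclusions. We begin with some notation and three facts. The letter $K$ denotes constants that may change from line to line.

For a maximal monotone $M$, $u\in H$ and $r\ge0$, let
$$V_M(u,r)=\{v:\ \|v\|\le r,\ \ \langle v-b,u-a\rangle\ge-r(r+\|b\|)\ \ \forall(a,b)\in\operatorname{gph}M\}.$$

**Fact 1.** Directly from the definition, $V_M(u,r)$ is convex and increases with $r$. It contains every $v\in Mu$ with $\|v\|\le r$, and
$$V_M(u,r)\subset V_M(\tilde u,r+\|u-\tilde u\|),\qquad\forall\tilde u\in H.$$

Now let $M_1,\dots,M_m$ be maximal monotone operators with a common zero $p\in C$. A *weight* is a measurable function $c=(c_1,\dots,c_m)$ on $[0,\infty)$ with values in a compact subset of $(0,\infty)^m$. A *$c$-path* is a locally absolutely continuous curve $u:[s,\infty)\to C$, $s\ge0$, for which there is a nonnegative $r\in L^2(s,\infty)$ such that, for almost every $t$,
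$$-u'(t)=\sum_{i=1}^mc_i(t)v_i(t)\quad\text{for some }v_i(t)\in V_{M_i}(u(t),r(t)).\tag{3.1}$$
The weight $c$ is *good* if every $c$-path converges strongly as $t\to\infty$.

**Fact 2.** Every $c$-path is bounded, and $r$ can be chosen so that $|\langle v_i,u-p\rangle|\le r^2$ for all $i$.

Indeed, taking $(a,b)=(p,0)$ shows that each summand of
$$g:=\sum_ic_i\big(\langle v_i,u-p\rangle+r^2\big)=-\tfrac12\big(\|u-p\|^2\big)'+r^2\sum_ic_i$$
is nonnegative. Integration shows that $u$ is bounded and $g\in L^1$. We then replace $r$ by $(r^2+Kg)^{1/2}$.

**Fact 3.** Let $\psi$ be the inverse of the bi-Lipschitz function $t\mapsto\int_0^tc_1$, and let $\hat c=(c/c_1)\circ\psi$. Then $u\mapsto u\circ\psi$ maps the $c$-paths onto the $\hat c$-paths. Thus $\hat c_1\equiv1$, and $c$ is good if and only if $\hat c$ is good.

**Conclusion 3.3.** Let $0\in Mp$, and let $x\mapsto x^+=x-tw$ be a $\sigma$-step of length $t$ and size $d$ for $M$. Then
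$$\|x-x^+\|\le2d,\qquad\|x^+-p\|^2\le\|x-p\|^2-(1-\sigma^2)d^2,\qquad w\in V_M(x,Kd).\tag{3.2}$$
Moreover, for every $\eta>0$ and every $v\in V_M(u,r)$,
$$\|x^+-(u-tv)\|^2\le\|x-u\|^2+\eta d^2+K_\eta r^2.\tag{3.3}$$
The constant $K$ depends only on positive lower and upper bounds for $t$, and $K_\eta$ only on these bounds and $\eta$.

*Proof.* For all $u,v\in H$,
$$\|x^++tv-u\|^2=\|x-u\|^2-2t\langle w-v,y-u\rangle+\|x^++tv-y\|^2-d^2.\tag{3.4}$$
Taking $u=p$, $v=0$ and using (2.2) gives the second assertion of (3.2). The first follows from $\|x^+-y\|\le d$. Since $\|w\|\le2d/t$ and $\varepsilon\le d^2/(2t)$, we have $w\in V_M(y,Kd)$, and Fact 1 gives the third.

For (3.3) we average as in the transportation formula for enlargements [23]. Let $\tau\in(0,1)$, $\bar y=(1-\tau)y+\tau u$ and $\bar w=(1-\tau)w+\tau v$. By Lemma 2.1(a), there is $(a,b)\in\operatorname{gph}M$ with $a+b=\bar y+\bar w$. Then
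$$\begin{aligned}\tau(1-\tau)\langle w-v,y-u\rangle&=(1-\tau)\langle w-b,y-a\rangle+\tau\langle v-b,u-a\rangle+\|\bar w-b\|^2\\&\ge-(1-\tau)\varepsilon-r(r+\|b\|)+\|\bar w-b\|^2\\&\ge-(1-\tau)\varepsilon-3r(r+\|w\|),\end{aligned}$$
because $\|b\|\le\|w\|+r+\|\bar w-b\|$. By (2.2), the right side of (3.4) is therefore at most
$$\|x-u\|^2+(\tau^{-1}-1)d^2+K_\tau r(r+d).$$
Choose $\tau$ with $\tau^{-1}-1=\eta/2$ and apply Young's inequality. ∎

By a *scheme* for $M_1,\dots,M_m$ we mean an iteration
$$x_{n+1}=\beta x_n+hR_nx_n,\qquad\beta\in[0,1),\quad h=1-\beta,$$
with the following properties.

* Each $R_n:C\to C$ is a composition of $k$ steps, where $k$ is fixed. The $j$-th step is for $M_{i(n,j)}$ and has length $t_{n,j}$.
* The indices and lengths do not depend on the point. The lengths lie in a compact subinterval of $(0,\infty)$, and every index $1,\dots,m$ occurs in every $R_n$.
* All steps are $\sigma$-steps for one $\sigma<1$, with one permitted exception: if $\beta>0$, the last step may be a $1$-step with $y=x^+$.

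The *weight of the scheme* is given by
$$c_i(t)=\sum_{j:\,i(n,j)=i}t_{n,j},\qquad nh\le t<(n+1)h.$$
The next conclusion is an almost-orbit argument in the spirit of [12]–[15], adapted to several weighted operators.

**Conclusion 3.4.** A scheme is norm convergent if and only if its weight is good.

*Proof.* Let $\{x_n\}_{n\ge N}$ be generated by the scheme, and let $d_n$ be the largest size among the steps from $x_n$ to $R_nx_n$. We have
$$\|x_{n+1}-p\|^2=\beta\|x_n-p\|^2+h\|R_nx_n-p\|^2-\beta h\|x_n-R_nx_n\|^2.$$
The size of an exceptional last step is at most $\|x_n-R_nx_n\|$ plus twice the sum of the other sizes. Hence (3.2) gives
$$d_n^2\le K\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big),\qquad\sum_{n\ge N}d_n^2\le K\|x_N-p\|^2.\tag{3.5}$$

Suppose that $c$ is good. Let $u$ be the piecewise affine curve with $u(nh)=x_n$. On $(nh,(n+1)h)$,
$$-u'=x_n-R_nx_n=\sum_jt_{n,j}w_{n,j},$$
where $w_{n,j}$ is the vector $w$ of the $j$-th step. The point $u(t)$ and the endpoints of all these steps lie within $2kd_n$ of $x_n$. By (3.2) and Fact 1, (3.1) holds with $r=Kd_n$ on this interval. By (3.5), $u$ is a $c$-path, so $\{x_n\}$ converges strongly.

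Conversely, suppose that the scheme is norm convergent, and let $u$ be a $c$-path. For large $n$ put
$$u_n=u(nh),\qquad\rho_n^2=\int_{nh}^{(n+1)h}r^2.$$
Then $\|u(t)-u_n\|\le K\rho_n$ on $[nh,(n+1)h]$. Start the scheme at $x_N=u_N$.

For $n\ge N$ and almost every $t\in(nh,(n+1)h)$, define
$$u^0=u_n,\qquad u^j=u^{j-1}-t_{n,j}v_{i(n,j)}(t)\quad(1\le j\le k).$$
Then $u^k=u_n+u'(t)$. By Fact 1, $v_i(t)\in V_{M_i}\big(u^j,K(r(t)+\rho_n)\big)$ for all $i$ and $j$. Applying (3.3) $k$ times, we obtain
$$\|R_nx_n-u_n-u'(t)\|^2\le\|x_n-u_n\|^2+k\eta d_n^2+K_\eta\big(r(t)^2+\rho_n^2\big).$$
Also,
$$x_{n+1}-u_{n+1}=\beta(x_n-u_n)+\int_{nh}^{(n+1)h}\big(R_nx_n-u_n-u'(t)\big)\,dt.$$
Since $\beta+h=1$, convexity of the squared norm yields
$$\|x_{n+1}-u_{n+1}\|^2\le\|x_n-u_n\|^2+k\eta d_n^2+K_\eta\rho_n^2.$$
We sum these inequalities and use (3.5) and the convergence of $\{x_n\}$. This gives
$$\limsup_{n,l\to\infty}\|u_n-u_l\|^2\le K\eta\sup_t\|u(t)-p\|^2+K_\eta\int_{Nh}^\infty r^2,$$
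where $K$ is independent of $\eta$ and both constants are independent of $N$. Let $N\to\infty$ and then $\eta\to0$. Thus $\{u_n\}$ converges strongly, and so does $u$, because $\rho_n\to0$. ∎

We now compare different weights. The idea is that a path for one weight becomes a path for another after it is contracted towards $p$ by a fixed factor. The relevant condition on an operator $M$ is that, for some $\kappa\ge0$,
$$\langle w,a-y\rangle\le\kappa\langle b,a-p\rangle,\qquad\forall(y,w),(a,b)\in\operatorname{gph}M.\tag{3.6}$$

**Conclusion 3.5.** If all but at most one of $M_1,\dots,M_m$ satisfy (3.6), then either every weight is good or no weight is good.

*Proof.* We may assume that $p=0$ and that $M_2,\dots,M_m$ satisfy (3.6) with the same $\kappa$. Let $\tilde c$ be a good weight and $c$ any weight. By Fact 3, we may assume $c_1=\tilde c_1\equiv1$. Let $u$ be a $c$-path, with $r$ as in Fact 2. It is enough to prove that $\theta u$ is a $\tilde c$-path for some $\theta\in(0,1)$. This curve lies in $C$, since $0\in C$.

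Fix a time at which (3.1) holds. For $(a,b)\in\operatorname{gph}M_1$ we have $\langle b,a\rangle\ge0$, and so
$$\begin{aligned}\langle\theta v_1-b,\theta u-a\rangle&=\theta\langle v_1-b,u-a\rangle+(1-\theta)\langle b,a\rangle-\theta(1-\theta)\langle v_1,u\rangle\\&\ge-r(r+\|b\|)-r^2.\end{aligned}$$
Thus $\theta v_1\in V_{M_1}(\theta u,2r)$.

Next let $i\ge2$, $v=v_i$ and $(a,b)\in\operatorname{gph}M_i$. We estimate $\langle b,u\rangle$ and $\langle v,a\rangle$ separately.

First choose $(y,w)\in\operatorname{gph}M_i$ with $y+w=u/2$. Then $u-y=u/2+w=y+2w$. The inequality $\langle v-w,u-y\rangle\ge-r(r+\|w\|)$ gives
$$\langle w,y\rangle+2\|w\|^2\le\tfrac32r^2+2r\|w\|\le\tfrac52r^2+\|w\|^2.$$
Since $\langle w,y\rangle\ge0$, it follows that $\langle w,y\rangle\le3r^2$ and $\|w\|\le2r$. By (3.6) with the two pairs interchanged, $\langle b,y\rangle\le\langle b,a\rangle+3\kappa r^2$. Hence
$$\langle b,u\rangle\le2\langle b,a\rangle+6\kappa r^2+4r\|b\|.\tag{3.7}$$

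Now choose instead $(y,w)\in\operatorname{gph}M_i$ with $y+w=(a+u)/2$. Then $y-u=(a-u)/2-w=a-y-2w$. The same inequality and (3.6) give
$$\tfrac12\langle v,a-u\rangle\le\langle w,a-y\rangle-2\|w\|^2+2r\|w\|+r^2\le\kappa\langle b,a\rangle+\tfrac32r^2.$$
Hence
$$\langle v,a\rangle\le2\kappa\langle b,a\rangle+4r^2.\tag{3.8}$$

Put $s_i=\theta c_i/\tilde c_i$. Fix $\theta>0$ so small that $s_i\le1$ and $2\theta+2\kappa s_i\le1$ for all $i$ and at all times. By (3.7) and (3.8),
$$\begin{aligned}\langle s_iv-b,\theta u-a\rangle&=s_i\theta\langle v,u\rangle-s_i\langle v,a\rangle-\theta\langle b,u\rangle+\langle b,a\rangle\\&\ge(1-2\theta-2\kappa s_i)\langle b,a\rangle-Kr(r+\|b\|)\\&\ge-Kr(r+\|b\|).\end{aligned}$$
Thus $s_iv_i\in V_{M_i}(\theta u,Kr)$ for all $i$. Since $-(\theta u)'=\sum_i\tilde c_is_iv_i$, the curve $\theta u$ is a $\tilde c$-path. ∎

**Conclusion 3.6.** Let $A$ be $\alpha$-inverse-strongly monotone and $S$ non-expansive, with $\Omega\ne\emptyset$. Let the parameters satisfy (i)–(iii) of Theorem 3.2. Then (1.1) is norm convergent if and only if the weight
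$$c(t)=(1,2\lambda_n),\qquad nh\le t<(n+1)h,$$
is good for $M_1=I-S+N_C$ and $M_2=A+N_C$.

*Proof.* If $\alpha_n\equiv0$, then (1.1) is a scheme with this weight by Lemma 2.2(b), and Conclusion 3.4 applies.

In general, let $T_n$ be the mapping $x_n\mapsto x_{n+1}$ in (1.1), and let $T_n^0$ be the same mapping with $\alpha_n=0$. Both are non-expansive. For $p\in\Omega$ we have $T_n^0p=p$ and
$$\|T_nx-T_n^0x\|\le K\alpha_n(1+\|x-p\|).$$
Two sequences generated by $\{T_n\}$ and $\{T^0_n\}$ from the same point $x_N$ therefore stay within
$$K(1+\|x_N-p\|)\sum_{n\ge N}\alpha_n$$
of each other. In particular, all of them are bounded. Suppose that one of the two iterations is norm convergent. Restarting it at later and later terms of a sequence generated by the other shows that this sequence is Cauchy. ∎

*Proof of Theorem 3.2.* Let $F$ be an angle-bounded member of $\{A,I-S\}$, with constant $\kappa\ge1$, and let $p\in\Omega\subset VI(C,F)$. For $(y,w),(a,b)$ in the graph of $F+N_C$,
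$$\begin{aligned}\langle w,a-y\rangle&\le\langle Fy-Fp,a-y\rangle+\langle Fp,a-y\rangle\\&\le\kappa\langle Fa-Fp,a-p\rangle+\langle Fp,a-p\rangle\\&\le\kappa\langle Fa,a-p\rangle\le\kappa\langle b,a-p\rangle.\end{aligned}$$
So $F+N_C$ satisfies (3.6). The theorem follows from Conclusions 3.5 and 3.6. ∎

We turn to the construction for Theorem 3.1(ii). In Conclusions 3.7–3.11, $H=\ell^2$ with basis $e_1,e_2,\dots$, $C$ is the nonnegative cone, and $p=0$. Thus
$$N_Cx=\{\nu\in\ell^2:\nu_i\le0,\ \nu_ix_i=0\text{ for all }i\}.$$

**Conclusion 3.7.** Let $F_1,\dots,F_m$ be linear and inverse-strongly monotone on $H$, and let $M_i=F_i+N_C$. Let $c$ be a constant weight and $L=\sum_ic_iF_i$. Then $c$ is good if and only if every solution of
$$-x'\in Lx+N_Cx\tag{3.9}$$
converges strongly.

*Proof.* Let $x$ be a solution on $[s,\infty)$, and write $-x'=Lx+\nu$. For almost every $t$, the function $\tau\mapsto\langle\nu(t),x(\tau)\rangle$ is maximal at $\tau=t$. Hence $\langle\nu,x'\rangle=0$ and $\|\nu\|\le\|Lx\|$.

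Put $w_1=F_1x+\nu/c_1$, $w_i=F_ix$ for $i\ge2$, and $\rho=\sum_i\|w_i\|$. Then $w_i\in M_ix$, $-x'=\sum_ic_iw_i$, and
$$\rho^2\le K\sum_i\|F_ix\|^2\le K\langle Lx,x\rangle=-\tfrac K2\big(\|x\|^2\big)'.$$
Thus $\int_s^\infty\rho^2\le K\|x(s)\|^2$. So $x$ is a $c$-path, and it converges strongly if $c$ is good.

Conversely, suppose that all solutions converge strongly. Let $u$ be a $c$-path and $x$ the solution with $x(s)=u(s)$. Then
$$\tfrac12\big(\|x-u\|^2\big)'=-\sum_ic_i\langle v_i-w_i,u-x\rangle\le Kr(r+\rho).$$
By the Cauchy–Schwarz inequality and the boundedness of $u$, we get $\sup_{t\ge s}\|x(t)-u(t)\|\to0$ as $s\to\infty$. Hence $u$ converges strongly. ∎

Given $G$, put $\Gamma=\{0\}\cup\{2\lambda:\lambda\in G\}$. This is a bounded $G_\delta$ subset of $\mathbb R$. From now on, $c$ denotes a nonnegative number.

**Conclusion 3.8.** There are intervals $[a_k,b_k]\subset[-k,k]$, $k\ge1$, such that:

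(a) if $c\in\Gamma$, then $c\in[a_k,b_k]$ for infinitely many $k$;

(b) if $c\in[0,\infty)\setminus\Gamma$, then $\operatorname{dist}(c,[a_k,b_k])\ge1/(2k)$ for all large $k$.

*Proof.* Write $\Gamma=\bigcap_lO_l$, with $O_l$ bounded, open and decreasing. We use Whitney coverings. For an interval $Q$, let $2Q$ and $3Q$ be its concentric dilates. Let $\mathcal Q_l$ consist of the maximal closed dyadic intervals $Q$ with $3Q\subset O_l$. These intervals cover $O_l$.

Suppose that $Q\in\mathcal Q_l$ and $c\in2Q$. Then $c\in O_l$, and maximality gives $6|Q|\ge\operatorname{dist}(c,\mathbb R\setminus O_l)$. So for given $c$ and $l$ there are finitely many such $Q$, and there are none if $c\notin O_l$. Consequently, a point of $\Gamma$ lies in $Q$ for infinitely many pairs $(l,Q)$ with $Q\in\mathcal Q_l$. A point outside $\Gamma$ lies in $2Q$ for only finitely many pairs.

List each pair once, delaying it to a position $k$ such that $Q\subset[-k,k]$ and $|Q|\ge1/k$. Put $[a_k,b_k]=Q$ at that position, and put $[a_k,b_k]=[-1,-\frac12]$ at unused positions. Since $c\notin2Q$ implies $\operatorname{dist}(c,Q)\ge|Q|/2$, both assertions follow. ∎

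Let $\omega_j=2^{-j^2}$, and let $E_{i,j}$ be the skew operator $E_{i,j}x=x_je_i-x_ie_j$. Define bounded five-diagonal operators by
$$\begin{aligned}U&=\sum_{k\ge1}\Big[\omega_{2k}\big(a_kE_{3k-2,3k-1}-b_kE_{3k-2,3k}\big)+\omega_{2k+1}\big(E_{3k-1,3k+1}+E_{3k,3k+1}\big)\Big],\\W&=\sum_{k\ge1}\omega_{2k}\big(E_{3k-2,3k}-E_{3k-2,3k-1}\big),\\De_i&=\omega_{2k+3}e_i\qquad\text{for }i\in\{3k-2,3k-1,3k\}.\end{aligned}$$
For $\mu>0$, put
$$A=\mu(W+D),\qquad B=\mu(U+D),\qquad S=J_{B+N_C}\big|_C.\tag{3.10}$$

**Conclusion 3.9.** For small $\mu$, both $A$ and $B$ are $\alpha$-inverse-strongly monotone and $\Omega=\{0\}$. The mappings $A$ and $I-S$ satisfy (2.1) for every $q\in(0,1)$.

*Proof.* Let $Y$ be $U$ or $W$, and call $\{3k-2,3k-1,3k\}$ the $k$-th block. The nonzero entries in a column of $Y$ from block $k$ have modulus at most $k\omega_{2k-1}$. They lie in rows from blocks $k-1$, $k$ and $k+1$. For $q<1$, comparison of the quadratic exponents gives
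$$k^2\omega_{2k-1}^2\le K\omega_{2k+3},\qquad k^2\omega_{2k-1}^2/\omega_{2k+5}\le K_q\,\omega_{2k+3}^q.$$
Since $Y$ is five-diagonal, it follows that
$$\|Yx\|^2\le K\langle Dx,x\rangle,\qquad\|D^{-1/2}Yx\|^2\le K_q\langle D^qx,x\rangle.$$

As $Y$ is skew and $0\le D\le I$, the first estimate shows that $Y+D$ is inverse-strongly monotone. This proves the assertion about $\mu$. If $x\in VI(C,A)$, then $\langle Dx,x\rangle\le0$, so $x=0$. Since $A0=S0=0$, we get $\Omega=\{0\}$.

The second estimate and Hölder's inequality give
$$\begin{aligned}\langle(Y+D)y,x-y\rangle&=\langle y,(D-Y)x\rangle-\langle Dy,y\rangle\le\tfrac14\|D^{-1/2}(D-Y)x\|^2\\&\le K_q\langle D^qx,x\rangle\le K_q\langle Dx,x\rangle^q\|x\|^{2-2q}.\end{aligned}$$
By linearity, $A$ and $B$ satisfy (2.1).

Finally, let $F=I-S$ and write $Fx=BSx+\nu_x$ with $\nu_x\in N_C(Sx)$. The number $\Delta=\langle Fx-Fz,x-z\rangle$ is at most $\|x-z\|^2$, and it is a sum of three nonnegative terms:
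$$\Delta=\langle BSx-BSz,Sx-Sz\rangle+\langle\nu_x-\nu_z,Sx-Sz\rangle+\|Fx-Fz\|^2.$$
Similarly,
$$\begin{aligned}\langle Fy-Fz,x-y\rangle={}&\langle BSy-BSz,Sx-Sy\rangle+\langle\nu_y-\nu_z,Sx-Sy\rangle\\&+\langle Fy-Fz,Fx-Fy\rangle.\end{aligned}$$
By (2.1) for $B$, the first term is at most $K_q\Delta^q\|x-z\|^{2-2q}$. By cyclic monotonicity of $N_C$, the second is at most $\langle\nu_x-\nu_z,Sx-Sz\rangle$. The third is at most $\frac14\|Fx-Fz\|^2$. So the last two together are at most $\Delta\le\Delta^q\|x-z\|^{2-2q}$. ∎

Fix such a $\mu$. Up to a change of time scale, (3.9) for $B+cA$ is (3.9) for $L_c=U+cW+(1+c)D$. Its skew part is
$$\sum_{k\ge1}\Big[\omega_{2k}(a_k-c)E_{3k-2,3k-1}+\omega_{2k}(c-b_k)E_{3k-2,3k}+\omega_{2k+1}\big(E_{3k-1,3k+1}+E_{3k,3k+1}\big)\Big].$$
Using $E_{j,i}=-E_{i,j}$, write each nonzero term as $\gamma E_{i,j}$ with $\gamma>0$, and call it an *arrow* $i\to j$ of *rate* $\gamma$. Along a solution, this arrow contributes $-\gamma x_j$ to $x_i'$ and $\gamma x_i$ to $x_j'$. It therefore transfers energy from $x_i^2$ to $x_j^2$ at the rate $2\gamma x_ix_j\ge0$. The normal cone contributes nothing to $(x_i^2)'$. Hence, if no arrow enters a set $Z$ of indices from outside, then
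$$\Big(\sum_{i\in Z}x_i^2\Big)'\le-2(1+c)\sum_{i\in Z}D_{ii}x_i^2\quad\text{almost everywhere},\tag{3.11}$$
with equality when $Z$ contains all indices.

Moving a vector through successive coordinate planes at decreasing speeds is the idea behind the classical examples [5], [6], [8]. Here the passage through block $k$ is closed exactly when $c\in[a_k,b_k]$.

**Conclusion 3.10.** If $c\in\Gamma$, every solution of (3.9) with $L=L_c$ converges strongly to $0$. The same holds with $L=W+D$.

*Proof.* If $c\in[a_k,b_k]$, then no arrow enters $\{i:i>3k-2\}$. By Conclusion 3.8(a) and (3.11), there are infinitely many $n$ such that
$$\sum_{i>n}x_i(t)^2\le\sum_{i>n}x_i(0)^2,\qquad\forall t\ge0.$$
Also, $\|x(t)\|$ is non-increasing. So the trajectory is relatively compact. By (3.11), $\int_0^\infty\langle Dx,x\rangle<\infty$. Hence some strong cluster point $z$ at infinity satisfies $\langle Dz,z\rangle=0$, that is, $z=0$. Therefore $\|x(t)\|\to0$.

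The same argument applies to $W+D$, since $W$ does not connect different blocks. ∎

**Conclusion 3.11.** If $c\in(0,\infty)\setminus\Gamma$, some solution of (3.9) with $L=L_c$ does not converge strongly.

*Proof.* Choose $k_0\ge\max\{3,1+c\}$ such that the inequality of Conclusion 3.8(b) holds for $k\ge k_0$. For these $k$, exactly one arrow leaves $i_{2k}:=3k-2$. Denote its endpoint by $i_{2k+1}\in\{3k-1,3k\}$. The only arrow leaving $i_{2k+1}$ ends at $i_{2k+2}$. With $j_0=2k_0$, we obtain an infinite chain
$$i_{j_0}\to i_{j_0+1}\to i_{j_0+2}\to\cdots,$$
and no arrow enters its complement $Z_0$.

Let $x$ be the solution with $x(0)=e_{i_{j_0}}$. By (3.11), it vanishes on $Z_0$. For $j\ge j_0$ put $\xi_j=x_{i_j}\in[0,1]$. Let $\gamma_j$ be the rate of $i_j\to i_{j+1}$, and let $\delta_j=(1+c)D_{i_ji_j}$. By construction,
$$\omega_j/j\le\gamma_j\le j\omega_j,\qquad\delta_j\le j\omega_{j+2}.$$
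Since $\omega_{j+1}/\omega_j=2^{-2j-1}$ and $\omega_{j+2}/\omega_j=2^{-4j-4}$, it follows that
$$\gamma_{j+1}\le2^{-j}\gamma_j,\qquad\delta_j\le4^{-j}\gamma_j.\tag{3.12}$$
Normal vectors have nonpositive coordinates, so
$$\xi_{j+1}'\ge\gamma_j\xi_j-\gamma_{j+1}\xi_{j+2}-\delta_{j+1}\xi_{j+1}.$$

Fix $n\ge j_0$. Put $\tau_n=2^n/\gamma_n$, and let $\bar\xi_j$ be the mean of $\xi_j$ over $[0,\tau_n]$. Integrating the last inequality and using (3.12), we get
$$\bar\xi_j\le\frac1{\gamma_j\tau_n}+2^{-j}\big(\bar\xi_{j+1}+\bar\xi_{j+2}\big).$$
Sum over $j_0\le j\le n$. We have $\sum_{j=j_0}^n1/\gamma_j\le2/\gamma_n$, and the terms containing $\bar\xi_{n+1}$ or $\bar\xi_{n+2}$ add up to at most $4\cdot2^{-n}$. Therefore
$$\sum_{j=j_0}^n\bar\xi_j\le6\cdot2^{-n}+2^{1-j_0}\sum_{j=j_0}^n\bar\xi_j,\qquad\text{so that}\qquad\sum_{j=j_0}^n\bar\xi_j\le12\cdot2^{-n}.$$

Let $\Phi_n=\sum_{j=j_0}^n\xi_j^2$. Applying (3.11) to $Z_0\cup\{i_{j_0},\dots,i_n\}$ gives $\Phi_n'\le-2\delta_n\xi_n^2\le0$. Thus $\Phi_n(\tau_n)$ is at most the mean of $\Phi_n$ over $[0,\tau_n]$. Since $\xi_j^2\le\xi_j$, we obtain
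$$\Phi_n(t)\le12\cdot2^{-n},\qquad\forall t\ge\tau_n.$$
As $n$ is arbitrary, every coordinate of $x(t)$ tends to $0$.

On the other hand, splitting the integral at $\tau_n$ and using (3.12),
$$2\delta_n\int_0^\infty\xi_n^2\le2\delta_n\tau_n+\Phi_n(\tau_n)\le14\cdot2^{-n}.$$
By the equality case of (3.11) and $j_0\ge6$,
$$\|x(t)\|^2\ge1-\sum_{n\ge j_0}14\cdot2^{-n}=1-28\cdot2^{-j_0}>\tfrac12$$
for all $t$. Hence $x(t)$ has no strong limit. ∎

*Proof of Theorem 3.1.* (i) By Conclusion 3.6, iteration (1.1) with $\lambda_n\equiv\lambda$ and summable $\{\alpha_n\}$ is norm convergent exactly when the constant weight $(1,2\lambda)$ is good. This condition involves neither $\beta$ nor $\{\alpha_n\}$.

Let $T_\lambda$ be the mapping $x_n\mapsto x_{n+1}$ in (1.1) with $\alpha_n=0$ and $\lambda_n=\lambda$. It is non-expansive, and $\lambda\mapsto T_\lambda^nx$ is continuous for each $n$ and $x$. By (3.5), all steps starting from a fixed point of $T_\lambda$ have size zero, so $Fix(T_\lambda)=\Omega$. The distance from $T^n_\lambda x$ to each point of $\Omega$ is non-increasing. Hence $\{T_\lambda^nx\}$ converges strongly if and only if $\inf_n\operatorname{dist}(T_\lambda^nx,\Omega)=0$.

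By non-expansivity, the set of such $x$ is closed. If $X$ is a countable dense subset of $C$, it follows that
$$\Lambda(A,S)=\bigcap_{x\in X}\ \bigcap_{l\ge1}\ \bigcup_{n\ge0}\big\{\lambda\in(0,2\alpha):\operatorname{dist}(T_\lambda^nx,\Omega)<1/l\big\}.$$
This is a $G_\delta$ set.

(ii) Take $A$ and $S$ from (3.10). By Lemma 2.2(a) and (b), iteration (1.1) with $\alpha_n\equiv0$ and $\lambda_n\equiv\lambda$ is a scheme for $B+N_C$ and $A+N_C$, with weight $(1,2\lambda)$. By Conclusions 3.4 and 3.7, it is norm convergent exactly when all solutions of (3.9) with $L=B+2\lambda A$ converge strongly. By Conclusions 3.10 and 3.11, this happens exactly when $2\lambda\in\Gamma$. Therefore $\Lambda(A,S)=G$.

The two separate iterations are schemes for the single operators $A+N_C$ and $B+N_C$. Since $A=\mu(W+D)$, $B=\mu L_0$ and $0\in\Gamma$, they are norm convergent by Conclusions 3.4, 3.7 and 3.10. The remaining assertions follow from Lemma 2.1 and Conclusion 3.9. ∎

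**Remark 3.12.** With $\alpha_n=0$, the first two lines of (1.1) are two successive projected gradient steps. The method of [3] uses one such step, with $\lambda\in(0,2\alpha)$. The method of [4] uses Korpelevich's correction $y_n=P_C[x_n-\lambda Az_n]$, for which we take $\lambda\in(0,\alpha)$, as $A$ is $1/\alpha$-Lipschitz. With constant parameters, both are schemes of weight $(1,\lambda)$ by Lemma 2.2. Each is therefore norm convergent if and only if $\lambda/2\in\Lambda(A,S)$. So the $G_\delta$ classification and the angle-bounded alternative also hold for these two methods, on the stated ranges of $\lambda$.

**Remark 3.13.** Theorem 3.1(ii) shows that the exponent $q=1$ in Theorem 3.2 cannot be lowered, even if (2.1) is imposed on both $A$ and $I-S$.

Separability is also needed in Theorem 3.1(i). Let $G$ be any proper subset of $(0,2\alpha)$. Form the Hilbert direct sum, over $\lambda'\in(0,2\alpha)\setminus G$, of examples with $\Lambda=(0,2\alpha)\setminus\{\lambda'\}$. For $\lambda\notin G$, one component is not norm convergent. For $\lambda\in G$, the norm of every component decreases to zero, and dominated convergence applies. Thus every subset of $(0,2\alpha)$ occurs in some Hilbert space.

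## 4. Application

Conclusion 3.5 allows any finite number of operators and time-dependent weights. It therefore also compares different orders of applying resolvents. A sequence $\{i(n)\}$ in $\{1,\dots,m\}$ is *quasi-periodic* if, for some $k$, every $k$ consecutive terms contain all the indices.

**Theorem 4.1.** *Let $M_1$ be maximal monotone, and let $M_i=\partial f_i$ for $2\le i\le m$, where the $f_i$ are proper, lower semicontinuous and convex. Suppose that $M_1,\dots,M_m$ have a common zero. Consider the iterations on $H$ given by*
$$x_{n+1}=J_{t_nM_{i(n)}}x_n,\tag{4.1}$$
*where*

(i) $\{i(n)\}$ *is quasi-periodic;*

(ii) $0<\inf_nt_n\le\sup_nt_n<\infty$.

*Then either all of them are norm convergent or none is.*

*Proof.* Let $p$ be a common zero. For $i\ge2$ and $(y,w),(a,b)\in\operatorname{gph}\partial f_i$,
$$\langle w,a-y\rangle\le f_i(a)-f_i(y)\le f_i(a)-f_i(p)\le\langle b,a-p\rangle.$$
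So (3.6) holds. Grouping (4.1) into blocks of $k$ steps gives a scheme with $C=H$ and $\beta=0$. By (3.5), the sizes of its steps tend to zero. Hence the scheme is norm convergent if and only if (4.1) is. Conclusions 3.4 and 3.5 complete the proof. ∎

Two arbitrary maximal monotone operators cannot be allowed. Indeed, for the operators in (3.10), the iteration of $J_{B+N_C}J_{t(A+N_C)}$ with $t>0$ is norm convergent exactly when $t\in\Gamma$.

**Corollary 4.2.** *Let $C_1,\dots,C_m$ be closed convex subsets of $H$ with nonempty intersection. If $(P_{C_m}\cdots P_{C_1})^nx$ converges strongly for every $x\in H$, then every quasi-periodic product of these projections converges strongly at every point.*

*Proof.* Take $M_i=N_{C_i}$ in Theorem 4.1. ∎

For closed subspaces the hypothesis holds by Halperin's theorem [24], and the corollary reduces to Sakai's theorem [25]. Some restriction on the order is necessary even for three subspaces [26].
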